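# The complexity of the recursive Shapley value beyond linear causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive Shapley value (RSV) of Singal and Michailidis distributes a causal effect over the edges of a directed acyclic graph. It has a closed form for linear structural equations models (SEMs). Its authors ask whether it is tractable for other classes, starting with two-way interactions. We answer this question for two families of models.

For a deterministic linear SEM of size $N$ with a fixed number $k$ of two-way interaction terms, the flow on an edge can be computed in $O(N^{2^k})$ arithmetic operations. Under the strong exponential time hypothesis, the exponent cannot be lowered below $2^k-2$ for any $k\ge2$, even with a single source.

For deterministic binary SEMs built from a fixed finite set of gates, with copies and constants allowed, we prove a trichotomy. If the gates are all disjunctions, all conjunctions or all affine modulo 2, RSV has a closed form. For every other monotone gate set, RSV is #P-hard to compute but can be estimated to additive error in randomized polynomial time. For every remaining gate set, approximation is #P-hard even when the additive error may be exponential in the number of variables.

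The estimator applies to all monotone SEMs with binary mediators and a bounded outcome, including noisy ones. Unconditional query lower bounds show that it cannot be extended by dropping monotonicity or by allowing three-valued mediators.

**Keywords:** Structural causal model, effect decomposition, Shapley value, fine-grained complexity, Monte-Carlo estimation

## 1. Introduction

When the source variables of a causal model change, one would like to know how much of the resulting change in the outcome travels along each edge. Singal and Michailidis (2024), extending Singal et al. (2021), answer with the *recursive Shapley value* (RSV). Each node divides the flow it receives among its outgoing edges by a Shapley value, and these games are nested from the sources downward. For a linear structural equations model (SEM), they compute RSV in linear time. For general SEMs, their exact formula has exponentially many terms, and their Monte-Carlo scheme has no polynomial bound on its total cost. The first open direction in their paper asks for tractable characterizations or efficient estimators beyond the linear class. It singles out linear models with two-way interactions.

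To see how quickly the problem changes, take a linear SEM of size $N$ with one source, and square its output five times. This adds five interaction terms. Every counterfactual can still be evaluated in linear time. We show that the flow on an edge of such a model can be computed in $O(N^{32})$ operations. We also show that time $O(N^{29.9})$ would refute the strong exponential time hypothesis (SETH).

Binary models raise a different difficulty. An ordinary Shapley value of a $\{0,1\}$-valued game lies in $[-1,1]$ and is easy to estimate. Nesting can destroy both properties. In §5.2 we give a binary model with $L$ stages, in which every game has at most two players and one edge carries flow $\frac12(3/2)^L$.

This paper makes three contributions.

First, we determine the cost of two-way interactions up to an additive 2 in the exponent, assuming SETH. For deterministic models with a fixed number $k$ of interaction terms, $O(N^{2^k})$ arithmetic operations suffice (Theorem 2). For $k\ge2$ and $\varepsilon>0$, time $O(N^{2^k-2-\varepsilon})$ does not (Theorem 3).

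Second, we give an unbiased estimator of polynomial cost for monotone SEMs with binary mediators and a bounded outcome (Theorem 5). If the model may be non-monotone, or the mediators may take three values, every black-box estimator needs exponentially many evaluations (Proposition 7).

Third, we classify deterministic binary SEMs by their gates (Theorem 9). With copies and constants allowed, each finite gate set gives a closed form, or is hard to compute but easy to estimate, or is hard even to approximate. The last case covers two-way interaction models with an unrestricted number of terms (Corollary 10).

**Outline.** We formulate the problem in §2 and review earlier work in §3. We treat two-way interactions in §4 and binary models in §5, and conclude in §6. The longer proofs are in the appendices.

## 2. Problem formulation

### 2.1 Causal graph setting

We use the setting of Singal and Michailidis (2024). The nodes $0,1,\dots,n+1$ of a directed acyclic graph (DAG) are in topological order. Node $0$ is a super-source with an edge to each source. Node $n+1$ is the only sink and carries the outcome $Y$. The other non-source nodes are *mediators*. The edge set is $\mathsf E$, and $\mathsf E_i$ is the set of edges leaving $i$.

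Each source has a background value and a foreground value. Each mediator, and the outcome, is a function of its parents and of the noise $u$. The background value of a node is its value, for the given $u$, when all sources are at background.

Let $E\subseteq\mathsf E$ be a set of *active* edges, and write $E_i=E\cap\mathsf E_i$. Source $j$ takes its foreground value if $(0,j)\in E$, and its background value otherwise. Any other edge $(i,j)$ *delivers* the current value of $i$ if it is active, and the background value of $i$ if it is not. The resulting outcome is $y_u(E)$. We put $y(E)=\mathbb E[y_u(E)]$, and the total effect is $\delta=y(\mathsf E)-y(\emptyset)$. Node $i$ is *full* if $E_i=\mathsf E_i$.

### 2.2 The recursive Shapley value

For a function $g$ of $E_i$, the Shapley value of the edge $(i,j)$ is

$$\Phi_{ij}g=\sum_{I\subseteq\mathsf E_i\setminus\{(i,j)\}}\frac{|I|!\,(|\mathsf E_i|-|I|-1)!}{|\mathsf E_i|!}\,\big[g(I\cup\{(i,j)\})-g(I)\big].$$

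It is the expected increment caused by $(i,j)$ when the edges of $\mathsf E_i$ are activated in a uniformly random order.

For a directed path $P$, let $\Phi_Py$ be obtained by applying $\Phi_{ij}$ in the argument $E_i$ for each $(i,j)\in P$, with all other nodes full. Theorem 8 of Singal and Michailidis (2024) states that the RSV of an edge $e$ is

$$\pi_e=\sum_{P}\Phi_P\,y,\tag{1}$$

where $P$ ranges over the paths that start at $0$ and have last edge $e$. By their Theorem 4, these flows are conserved at every source and mediator.

For $T\subseteq\mathsf E$, the *walk on $T$* starts at $0$ and repeatedly follows a uniformly random outgoing edge in $T$, stopping when there is none. Let $h_e(T)$ be the probability that it uses $e$.

**Lemma 1.** *If $y(E)=\sum_\tau c_\tau\,\mathbb I\{T_\tau\subseteq E\}$, then $\pi_e=\sum_\tau c_\tau\,h_e(T_\tau)$.*

**Proof.** The function $\mathbb I\{T\subseteq E\}$ is the product over $i$ of $\mathbb I\{T\cap\mathsf E_i\subseteq E_i\}$. A full node contributes the factor $1$. The operator $\Phi_{ij}$ contributes $1/|T\cap\mathsf E_i|$ if $(i,j)\in T$, and $0$ otherwise. Hence $\Phi_P\mathbb I\{T\subseteq E\}$ is the probability that the walk begins with $P$. Now use (1) and linearity. ∎

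Lemma 1 is the term-splitting pattern observed in Appendix F.2 of Singal and Michailidis (2024), written in terms of the dividends of Harsanyi (1963).

## 3. Existing approaches and their limitations

**Algorithms for RSV.** Besides the linear formula, Singal and Michailidis (2024) give two methods. The first expands the outcome of an interaction model into monomials. There can be exponentially many monomials even without interactions, and the authors note that the failure of this method is not a hardness result. The second samples the coalitions in (1). Their Proposition 10 bounds its error probability by $2\exp(-\beta_eSt^2)$ for $S$ samples and error $t$, with no polynomial lower bound on $\beta_e$.

**Ordinary Shapley values.** Exact computation is #P-hard for many succinctly described games (Deng and Papadimitriou, 1994). This includes games arising in model explanation (Van den Broeck et al., 2022; Arenas et al., 2023; Marzouk et al., 2025) and network diffusion (Shen et al., 2026). Uribarri and Matakos (2026) bound the number of coalitions needed for exact values in terms of interaction order. Witter et al. (2026) give exact algorithms for do-Shapley values.

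The flows out of node $0$ are ordinary Shapley values, so RSV inherits hardness of exact computation when many sources change. That argument gives nothing when only one source changes. It also cannot give hardness of additive approximation, because Shapley values of bounded games can be estimated by sampling (Castro et al., 2009). Every lower bound below uses one changing source.

**Other edge attributions.** Shapley Flow (Wang et al., 2021) and DAG-SHAP (Sun et al., 2026) define different quantities, so their algorithms do not compute RSV. We know of no earlier complexity lower bound that is caused by the recursion in RSV.

**Borrowed tools.** Splitting the variables of a formula into groups, as in Theorem 3, is standard in fine-grained complexity (Pătraşcu and Williams, 2010). Our estimator builds on the pivotal player of Shapley and Shubik (1954) and the nested random orders of Owen (1977). The division of gate sets in Theorem 9 comes from Post (1941).

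## 4. Linear SEM with two-way interactions

As in Appendix F of Singal and Michailidis (2024), consider deterministic equations

$$X_j=\sum_{i}a_i^jX_i+\sum_{i<i'}a_{ii'}^jX_iX_{i'},\tag{2}$$

where $i$ and $i'$ range over the parents of $j$. An *interaction term* is a nonzero $a_{ii'}^j$. The *size* $N$ is the number of edges plus the number of interaction terms. The *interaction depth* is the largest number of nodes with interaction terms on one directed path. It is at most the number of interaction terms.

### 4.1 Intuition

Suppose $Y=Z^D$, where $Z$ is the output of a linear SEM with zero background. Then $y$ is a sum over $D$-tuples of paths. By Lemma 1, each tuple spreads its weight according to the walk on the union of its paths. A dynamic program can follow the $D$ paths simultaneously, using about $N^D$ states.

Most of these states are needed because the walk detects whether three paths meet, as the following example shows.

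**Example 1 (A checkpoint).** A source $c$ changes from $0$ to $1$. It has three children, $A=c$ and two *relays* $c^+=c$ and $c^-=-c$. Let $B=c^++c^-$ and $Y=AB^2$.

Expanding $B^2$ gives four terms. Two use a single relay and have sign $+$. The other two use both relays and have sign $-$. These terms cancel in the total effect. However, the walk takes $(c,A)$ with probability $1/2$ in the first case and $1/3$ in the second. Hence

$$\pi_{(c,A)}=2\cdot\tfrac12-2\cdot\tfrac13=\tfrac13.$$

Our reduction chains many such checkpoints. Of the $D$ paths, $D-2$ store parts of a truth assignment, and the other two record which clauses have been satisfied.

### 4.2 Upper and lower bounds

**Theorem 2.** *Fix $k\ge0$. For models (2) of size $N$ and interaction depth at most $k$, the RSV of a given edge can be computed in $O(N^{2^k})$ arithmetic operations.*

SETH (Impagliazzo and Paturi, 2001) asserts that for every $\gamma>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$.

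**Theorem 3.** *Assume SETH, and fix $k\ge2$ and $\varepsilon>0$. No algorithm computes the RSV of a given edge in time $O(N^{2^k-2-\varepsilon})$ for all models (2) with $k$ interaction terms. This holds even with a single source, changing from $0$ to $1$, and integer coefficients of absolute value at most $2^k+1$.*

The proofs are in Appendices A and B.

**Remark 4 (Computational implication).** For $k=0$, Theorem 2 recovers linear time. For every fixed $k$ it gives a polynomial bound, which direct expansion of the outcome does not. Theorem 3 shows that the doubling of the exponent cannot be avoided. The upper bound allows any number of terms at interaction depth $k$, whereas the lower bound uses only $k$ terms in total.

## 5. Binary SEM

We first give an estimator for monotone models (§5.1). We then show that its hypotheses are needed (§5.2) and classify all finite gate sets (§5.3).

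### 5.1 Estimation scheme and properties

Call a model *monotone* if, for every noise value, every structural equation is nondecreasing in each parent. An example is $X_j=\mathbb I\{U_j\le p_j(\text{parents})\}$ with $p_j$ nondecreasing, which covers noisy-OR mechanisms and logistic mechanisms with nonnegative weights. In this subsection the mediators take values in $\{0,1\}$. The sources and the outcome may be real-valued.

Fix $u$. A *state* is a pair $(i,A)$, where $A\subseteq\mathsf E$ and all nodes $h\ge i$ are full in $A$. To *scan* the state, draw a uniformly random order of $\mathsf E_i$. For each child $j$, obtain $A^{j-}$ from $A$ by removing $(i,j)$ and all edges of $\mathsf E_i$ that follow it. Put

$$A^{j+}=A^{j-}\cup\{(i,j)\},\qquad \Delta_j=y_u(A^{j+})-y_u(A^{j-}).$$

Suppose $j\le n$ and $X_j$ differs between these two sets, as it must if $\Delta_j\ne0$. Since $X_j$ has only two possible values, exactly one of the sets puts it off its background. Call that set $A^{j*}$. In the other set, the outgoing edges of $j$ have no effect. So the recursion can continue with one counterfactual instead of two.

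**Algorithm 1** (one sample $\hat\pi$ of all flows)

1. Draw $u$, set $\hat\pi=0$, and scan $(0,\mathsf E)$.
2. For each source $j$ with $\Delta_j\neq0$, add $\Delta_j$ to $\hat\pi$ on the edge $(0,j)$ and on every edge of $\texttt{trace}(j,A^{j*})$.

**Algorithm 2** $\texttt{trace}(i,A)$

1. Scan $(i,A)$ with a fresh random order.
2. Choose a child $j$ with probability $\Delta_j/\sum_{j'}\Delta_{j'}$, and output the edge $(i,j)$.
3. If $j\le n$, continue with $\texttt{trace}(j,A^{j*})$.

**Theorem 5.** *Consider a monotone model with binary mediators, an outcome in $[0,1]$, and $\sigma\ge1$ changing sources. Algorithm 1 is well defined and uses $O(\sigma|\mathsf E|)$ evaluations of $y_u$. Its output conserves flow at every source and mediator. For every edge $e$, it satisfies $\mathbb E\hat\pi_e=\pi_e$ and $|\hat\pi_e|\le\sigma$. The mean $\bar\pi$ of $S$ independent samples therefore obeys*

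$$\mathbb P\Big\{\max_e|\bar\pi_e-\pi_e|\ge t\Big\}\le2|\mathsf E|\exp\Big(-\frac{St^2}{2\sigma^2}\Big)\qquad(t>0).$$

*If no source decreases, then $0\le\pi_e\le\delta$ for every $e$.*

The proof is in Appendix C. The constant in the exponent depends neither on the depth of the graph nor on its number of paths.

### 5.2 Amplification without monotonicity

**Example 2 (Amplifier).** The source $v_0$ changes from $0$ to $1$. Stage $r\in\{1,\dots,L\}$ has two branches,

$$v_{r-1}\to p_r\to p_r'\to v_r,\qquad v_{r-1}\to q_r\to q_r'\to v_r.$$

Each of $p_r,p_r',q_r,q_r'$ copies its parent, and $v_r=p_r'\oplus q_r'$. Each of the four copies also has an edge to $Y$, called a *tap*. Let $t_r\in\{0,1\}^4$ list the values delivered by these taps, and let $|t_r|$ be its number of ones. Finally, $v_L$ has an edge $e$ to $Y$, and

$$Y=v_L\cdot C(t_1,\dots,t_L)$$

for a Boolean function $C$. All background values are $0$, and every variable has at most two children.

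**Lemma 6.** *In Example 2,*

$$\pi_e=\sum_{t_1,\dots,t_L}C(t_1,\dots,t_L)\prod_{r=1}^L\mu(t_r),\qquad\text{where }\ \mu(t)=\frac{2-|t|}{8}.$$

The signed measure $\mu$ has positive mass $3/4$ and negative mass $-3/4$. If $C$ indicates that the product is positive, then $\pi_e=\frac12(3/2)^L$. This growth can be used to magnify a rare event.

**Proposition 7.** *Consider randomized algorithms that know the graph and the equations of the mediators, but access the outcome equation only by evaluating it. For infinitely many $n$, estimating a given flow within additive error $2^{n/100}$ with probability $2/3$ requires $2^{n/100}$ evaluations in the worst case. This holds for each of the following classes of deterministic models, with one source and at most two children per variable:*

1. *models in which all variables are binary;*
2. *monotone models with mediators in $\{0,1,2\}$ and an outcome in $[0,1]$.*

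Both results are proved in Appendix D.

### 5.3 Classification by gates

**Definition 8.** Let $\mathcal B$ be a finite set of Boolean functions. A *$\mathcal B$-network* is a deterministic binary SEM in which each equation either copies a parent or applies a member of $\mathcal B$ to the parents. Sources need not change, so the constants $0$ and $1$ are available.

In the next theorem, a disjunction or conjunction may ignore some of its arguments, and a constant function counts as both.

**Theorem 9.** *Fix a finite set $\mathcal B$.*

1. *Suppose the members of $\mathcal B$ are all disjunctions, all conjunctions, or all affine modulo 2. Then all flows of a $\mathcal B$-network can be computed in $O(|\mathsf E|)$ arithmetic operations.*
2. *Suppose case 1 fails and all members are monotone. Then computing a given flow is #P-hard. All flows can be estimated within additive error $t$, with probability $2/3$, in time polynomial in $n$ and $1/t$.*
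3. *Otherwise, there is a $c>0$ such that approximating a given flow within additive error $2^{cn}$ is #P-hard.*

*Both hardness statements hold with one changing source and at most two children per variable.*

The proof is in Appendix E, which also gives the closed form for case 1.

The closed form has a consequence for causal overdetermination. Suppose all sources move from $0$ to $1$ and every other variable is the OR of its parents. Then $\pi_e=h_e(\mathsf E)$. The same holds with AND in place of OR. Thus, on every DAG, RSV assigns identical flows when each cause is sufficient and when each cause is necessary.

The gates $x\wedge x'=xx'$ and $x\oplus x'=x+x'-2xx'$ have the form (2), and together they fall under case 3. This gives the following.

**Corollary 10.** *For some $c>0$, approximating RSV within additive error $2^{cn}$ is #P-hard for models (2) with an unrestricted number of interaction terms. This holds even if all coefficients lie in $\{0,1,-2\}$, all counterfactual values lie in $\{0,1\}$, one source changes, and every variable has at most two children.*

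## 6. Concluding remarks

The linear formula for RSV is not the only tractable case. Exact computation extends to bounded interaction depth and to three families of Boolean gates. Efficient estimation extends to monotone models with binary mediators and a bounded outcome. Our lower bounds limit each of these extensions.

Three questions remain open. First, the exponent for $k$ interaction terms is located only between $2^k-2$ and $2^k$, with the lower end conditional on SETH. Second, Theorem 9 has no counterpart yet for larger alphabets, and Proposition 7 shows that monotonicity alone does not suffice there for black-box estimation. Third, Theorem 3 and Corollary 10 use negative coefficients, so they leave open the cost of estimation when all coefficients in (2) are nonnegative.

## Appendix A. Proof of Theorem 2

Put $D=2^k$. Constants may depend on $k$.

**Expansion.** For $i\ge1$, let $w_{ij}$ be the value delivered by $(i,j)$ minus the background value of $i$. Let $w_{0j}=\mathbb I\{(0,j)\in E\}$.

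The deviation of a node $j\ge1$ from its background is a polynomial $g_j$ in its incoming variables $w_{ij}$, with no constant term. It is linear unless $j$ has an interaction term, in which case it is quadratic. It has at most $N_j$ monomials, where $N_j$ is the in-degree of $j$ plus its number of interaction terms. Thus $\sum_jN_j=N$. With $g_0=1$,

$$w_{ij}=\mathbb I\{(i,j)\in E\}\,g_i,\qquad y(E)-y(\emptyset)=g_{n+1}.$$

Starting from $g_{n+1}$, eliminate the nodes $i=n,\dots,0$ in turn. In a current monomial, let $T_i$ be the set of edges of $\mathsf E_i$ whose variables occur, and let $p$ be their total degree. Replace these variables by $\mathbb I\{T_i\subseteq E\}g_i^p$ and expand.

A *history* $\tau$ chooses a monomial of $g_{n+1}$ and one term of each subsequent expansion. Let $c_\tau$ be the product of the chosen coefficients, and let $T_\tau=\bigcup_iT_i$. By Lemma 1,

$$\pi_e=\sum_\tau c_\tau\sum_{P\subseteq T_\tau}\ \prod_{(i,j)\in P}\frac1{|T_i|},\tag{3}$$

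where $P$ starts at $0$ and ends with $e$. For $i\le n$, an edge $(h,i)$ belongs to $T_\tau$ exactly when $w_{hi}$ occurs in the monomial just after $i$ is eliminated.

**Degree.** Let $k_i$ be the largest number of nodes with interaction terms on a path ending at $i$. Give $w_{ij}$ the weight $2^{k_i}$. Every monomial of $g_i$ has total weight at most $2^{k_i}$. So the initial monomials have weight at most $D$, and elimination never increases the weight. Every monomial that occurs therefore has degree at most $D$.

**Dynamic program.** We evaluate (3) while building $P$ backward. Keep a table of coefficients indexed by a monomial and a *marked edge*. Initially the table holds $g_{n+1}$, with mark $e$. When node $i$ is eliminated, treat each entry as follows.

- If its mark is not in $\mathsf E_i$, substitute $g_i^p$ and keep the mark.
- If its mark is in $\mathsf E_i\setminus T_i$, discard it.
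- If its mark is in $T_i$, divide its coefficient by $|T_i|$ and substitute $g_i^p$. For $i>0$, store each resulting monomial once for each edge into $i$ that occurs in it, with that edge as the new mark. For $i=0$, add the coefficient to the answer.

The surviving sequences of marks are exactly the paths $P\subseteq T_\tau$, read backward. So the answer equals (3).

**Cost.** A mark is either $e$ or a variable of its monomial, so the table has $O(N^D)$ entries. Entries are discarded only at the tail of $e$, at a total cost of $O(N^D)$.

Apart from this, step $i$ changes only monomials that contain a variable of $\mathsf E_i$. There are $O(|\mathsf E_i|N^{D-1})$ such entries. Before expanding, add together those that have the same $p$, the same remaining factor and the same mark, treating all marks that are about to be replaced as one. For each $p\ge1$ this leaves $O(N^{D-p})$ groups. Each group is multiplied by $g_i^p$, which has at most $N_i^p\le N_iN^{p-1}$ terms.

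Step $i$ therefore costs $O((|\mathsf E_i|+N_i)N^{D-1})$. Summing over $i$ gives $O(N^D)$. ∎

## Appendix B. Proof of Theorem 3

Put $D=2^k$ and $K=D-2\ge2$. We may assume $\varepsilon<1$. Let $\eta=\varepsilon/(2K(K+1))$.

We use the sparsification lemma of Impagliazzo et al. (2001). For every $q$ and $\eta>0$ there is a $\kappa$ with the following property. In time $2^{\eta\nu}\mathrm{poly}(\nu)$, a $q$-CNF on $\nu$ variables can be written as a disjunction of at most $2^{\eta\nu}$ $q$-CNFs on the same variables, each with at most $\kappa\nu$ clauses.

Let $\varphi$ be one of these formulas, and let $\#\varphi$ be its number of satisfying assignments. Constants below may depend on $q$, $k$ and $\varepsilon$.

### B.1 Construction

Split the variables into $K$ groups of size at most $\lceil\nu/K\rceil$. Let $V_a$ be the set of assignments to group $a$. Split the clauses into a bounded number $B\ge1$ of blocks, each with at most $\eta\nu$ clauses.

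There are $m=BK$ stages. Stage $s=(t-1)K+a$, where $1\le a\le K$, handles block $t$ and group $a_s=a$. Consecutive stages handle different groups.

The set $Q_s$ of control states after stage $s$ is $\{\emptyset\}$ when $K$ divides $s$, including $s=0$. Otherwise it is the set of subsets of the current block. Given $b\in Q_{s-1}$ and $v\in V_{a_s}$, let $b'$ consist of $b$ and the clauses of the current block that $v$ satisfies. Define a partial transition map as follows.

- If $a_s<K$, then $\tau_s(b,v)=b'$.
- If $a_s=K$, then $\tau_s(b,v)=\emptyset$ when $b'$ is the whole block, and it is undefined otherwise.

An assignment $(v_1,\dots,v_K)$ satisfies $\varphi$ exactly when its run from $\emptyset$ is defined at all $m$ stages.

The graph has a source $X$, levels $0,\dots,m$, and a node $Z$. Each level has *lanes* $0,\dots,K$. At level $s$, lane $0$ has a node $(s,0,b)$ for each $b\in Q_s$, and lane $a\ge1$ has a node $(s,a,v)$ for each $v\in V_a$. The edges are as follows.

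- The source $X$ points to every node of level $0$, and every node of level $m$ points to $Z$.
- For $s\ge1$ and $a\notin\{0,a_s\}$, the node $(s-1,a,v)$ points to $(s,a,v)$.
- For each defined transition $\tau_s(b,v)$ there is a *checkpoint* $c$, with parents $(s-1,0,b)$ and $(s-1,a_s,v)$. Its children are $(s,a_s,v)$ and two relays $c^+,c^-$ of its own. Both relays point to $(s,0,\tau_s(b,v))$.

Each node is the sum of its parents, with two modifications. The relay $c^-$ equals $-c$. The equation of each node in level $s$ and lane $a$ is multiplied by a parameter $\theta_{s,a}$.

Let $e$ be the edge from $(m,0,\emptyset)$ to $Z$. Delete all nodes that lie on no path from $X$ to $Z$. A satisfying assignment gives such a path through $e$, so if $e$ is deleted we report that $\varphi$ is unsatisfiable.

Finally, put $Z_0=Z$, and for $r=1,\dots,k$ put $Z_r'=Z_{r-1}$ and $Z_r=Z_{r-1}Z_r'$. The outcome is $Y=Z_k$. The source changes from $0$ to $1$. The model has $k$ interaction terms and size $N=O(2^{\nu/K+\eta\nu})$.

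### B.2 The flow counts satisfying assignments

For a path $P$ from $X$ to $Z$, let $w(P)$ be the product of its coefficients. Let $F$ consist of $(0,X)$ and the edges after $Z$. All background values are zero, so

$$y(E)=\mathbb I\{F\subseteq E\}\Big(\sum_{P\subseteq E}w(P)\Big)^D.$$

Lemma 1 gives

$$\pi_e=\sum_{(P_1,\dots,P_D)}w(P_1)\cdots w(P_D)\;h_e(F\cup P_1\cup\dots\cup P_D).\tag{4}$$

This is a polynomial of degree at most $D$ in each parameter. Let $\Gamma$ be its coefficient of $\prod_{s=0}^m\theta_{s,0}^2\theta_{s,1}\cdots\theta_{s,K}$.

**Lemma 11.** $\displaystyle\Gamma=(-1)^m\frac{D!}{K+1}\,\#\varphi.$

**Proof.** A tuple contributes to $\Gamma$ when, at every level, it has two paths in lane $0$ and one path in each other lane. Its contribution is $h_e$ multiplied by $-1$ for each passage through a negative relay.

At stage $s$, exactly three paths of such a tuple pass through checkpoints. Two of them leave through relays. The third leaves directly for lane $a_s$, and we call it the *direct* path.

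*Cancellation.* Suppose that at some stage the three paths do not all use the same checkpoint. Take the first such stage. Among the two paths that use relays there, take the one of lowest index whose checkpoint $c$ differs from that of the direct path. Switch it to the other relay of $c$.

This operation is an involution on the contributing tuples, and it reverses the sign. It preserves $h_e$, because in both unions a walk at $c$ reaches the common child of the two relays with probability one. Hence these tuples cancel.

*The remaining tuples.* Now the three paths share one checkpoint at every stage. The occupied node of each lane $a\ge1$ then has the same label $v_a$ at all levels. The two paths in lane $0$ occupy a single node, which follows the run of $(v_1,\dots,v_K)$. So a remaining tuple is specified by four independent choices:

- a satisfying assignment;
- one of the $D!/2$ allocations of the indexed paths to lanes at level $0$;
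- at each stage, which of the three paths is direct;
- at each stage, a relay for each of the other two paths.

The union of the paths depends only on the first and last of these choices.

*The walk.* Fix a satisfying assignment. Record the lane of the walk at each level, using the unit vectors $\mathbf e_0,\dots,\mathbf e_K$. At level $0$ the lane is uniform, since $X$ has $K+1$ outgoing edges in the union.

Consider a stage with $a_s=a$. A walk outside lanes $0$ and $a$ stays in its lane. A walk in either of these two lanes reaches the checkpoint. It then moves to lane $a$ with some probability $\rho$, and to lane $0$ otherwise. The transition matrix, acting on column vectors, is

$$M(\rho)=M(0)+\rho\,(\mathbf e_a-\mathbf e_0)(\mathbf e_0+\mathbf e_a)^{\top}.$$

Two relay choices use a single relay. They have sign $+$ and $\rho=1/2$. The other two have sign $-$ and $\rho=1/3$. Including the three choices of direct path, the signed sum for this stage is

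$$3\big[2M(\tfrac12)-2M(\tfrac13)\big]=(\mathbf e_a-\mathbf e_0)(\mathbf e_0+\mathbf e_a)^{\top}.$$

We multiply these rank-one matrices. The initial distribution contributes $2/(K+1)$. Each of the $m-1$ pairs of consecutive stages contributes

$$(\mathbf e_0+\mathbf e_{a_{s+1}})^{\top}(\mathbf e_{a_s}-\mathbf e_0)=-1,$$

because $a_{s+1}\ne a_s$. The walk uses $e$ exactly when it is in lane $0$ at level $m$, which contributes $\mathbf e_0^{\top}(\mathbf e_{a_m}-\mathbf e_0)=-1$.

Each satisfying assignment therefore contributes $(D!/2)\cdot(-1)^m\cdot2/(K+1)$. ∎

### B.3 Runtime

The number of parameters is a constant. We can therefore recover $\Gamma$ by interpolation from a constant number of values of (4), with every parameter in $\{1,\dots,D+1\}$. These models satisfy the restrictions in the theorem.

Suppose RSV can be computed in time $O(N^{K-\varepsilon})$. Apply Lemma 11 to each sparse formula. Up to factors polynomial in $\nu$, this decides $q$-SAT in time

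$$2^{\eta\nu}\cdot2^{(1/K+\eta)(K-\varepsilon)\nu}\le2^{(1-\varepsilon/K+(K+1)\eta)\nu}=2^{(1-\varepsilon/(2K))\nu}.$$

The saving in the exponent does not depend on $q$, which contradicts SETH. ∎

## Appendix C. Proof of Theorem 5

Formula (1) is linear in $y$, so it suffices to prove unbiasedness for fixed $u$. Write $y$ for $y_u$.

For a state $(i,A)$, put $\delta(i,A)=y(A)-y(A\setminus\mathsf E_i)$. Fix the edges leaving nodes before $i$ as in $A$, so that $y$ becomes a function of $E_i,\dots,E_n$. Let $R_e(i,A)$ be the sum of $\Phi_P$ applied to this function, over all paths $P$ that start at $i$ and have last edge $e$. Put $R_e(n+1,\cdot)=0$.

Then $\pi_e=R_e(0,\mathsf E)$. Separating the first edge of $P$ gives

$$R_e(i,A)=\mathbb E\sum_j\Big[\mathbb I\{e=(i,j)\}\Delta_j+R_e(j,A^{j+})-R_e(j,A^{j-})\Big],\tag{5}$$

where the expectation is over the order used in the scan.

**Step 1: two-valued nodes.** Let $j\le n$ be a child of $i$. The edge $(i,j)$ affects the rest of the model only through $X_j$. If $X_j$ is the same under $A^{j+}$ and $A^{j-}$, the two restricted functions coincide, and the bracket in (5) is zero.

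Otherwise, let $A^{j\circ}$ be the one of the two sets under which $X_j$ is at background. With the earlier edges fixed as in $A^{j\circ}$, the outgoing edges of $j$ deliver the background value whether or not they are active. Hence

$$R_e(j,A^{j\circ})=0,\qquad y(A^{j\circ})=y(A^{j*}\setminus\mathsf E_j).$$

Let $\chi=1$ if $A^{j*}=A^{j+}$, and let $\chi=-1$ otherwise. Then

$$\Delta_j=\chi\,\delta(j,A^{j*}),\qquad R_e(j,A^{j+})-R_e(j,A^{j-})=\chi\,R_e(j,A^{j*}).\tag{6}$$

**Step 2: monotonicity.** Let $i\ge1$. Activating an edge of $\mathsf E_i$ changes the value it delivers from the background value of $i$ to the current value of $i$. The direction of this change is the same for all edges of $\mathsf E_i$. The later equations are monotone, so the nonzero increments $\Delta_j$ in a scan all have the same sign. The increments sum to $\delta(i,A)$. Thus they all vanish if $\delta(i,A)=0$, and otherwise the ratios $\Delta_j/\delta(i,A)$ are probabilities.

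**Step 3: induction.** We claim the following for $1\le i\le n$. If $\delta(i,A)=0$, then $R_e(i,A)=0$. Otherwise $\texttt{trace}(i,A)$ is well defined, and

$$R_e(i,A)=\delta(i,A)\;\mathbb P\{e\in\texttt{trace}(i,A)\}.$$

Use backward induction on $i$. By Step 1 and the induction hypothesis, the bracket in (5) vanishes when $\Delta_j=0$. When $\Delta_j\ne0$, it equals

$$\Delta_j\big[\mathbb I\{e=(i,j)\}+\mathbb P\{e\in\texttt{trace}(j,A^{j*})\}\big],\tag{7}$$

where the probability is read as $0$ if $j=n+1$. The recursive call is well defined because (6) gives $\delta(j,A^{j*})\ne0$. Substituting (7) into (5) and using Step 2 proves the claim.

**Step 4: the super-source.** The evaluation (7) of the bracket also holds for $i=0$, since each source has at most two possible values. Equation (5) at $(0,\mathsf E)$ then says that $\pi_e=\mathbb E\hat\pi_e$.

A sample is a sum of at most $\sigma$ paths from $0$ to the outcome, each carrying an amount in $[-1,1]$. This gives conservation and $|\hat\pi_e|\le\sigma$. Each trace scans each node at most once, so it uses $O(|\mathsf E|)$ evaluations. The tail bound follows from Hoeffding's inequality and a union bound.

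If no source decreases, the amounts carried by the paths are nonnegative and sum to $y_u(\mathsf E)-y_u(\emptyset)$. Taking expectations gives $0\le\pi_e\le\delta$. ∎

## Appendix D. Proofs of Lemma 6 and Proposition 7

### D.1 Proof of Lemma 6

A path in (1) chooses one branch at each stage. We evaluate (1) from the last stage backward. We claim that, after the operators for $e$ and for the stages after $r$ have been applied and summed over branches, the result has the form

$$v_r\,G_r(t_1,\dots,t_r).$$

For $r=L$ this holds with $G_L=C$, since $e$ is the only edge leaving $v_L$.

Consider the branch through $p_r$ and $p_r'$. The nodes $q_r$ and $q_r'$ are then full. Each of $v_{r-1}$, $p_r$ and $p_r'$ has one outgoing edge off the path, and that edge is active with weight $1/2$. Let $\beta$ indicate that $(v_{r-1},q_r)$ is active. Let $\alpha_1$ and $\alpha_2$ do the same for the taps of $p_r$ and $p_r'$.

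The difference with respect to the edge $(p_r',v_r)$ vanishes unless $p_r'=1$. This requires that $v_{r-1}=1$ and that the two preceding path edges be active. In that case $t_r=(\alpha_1,\alpha_2,\beta,\beta)$, and activating $(p_r',v_r)$ changes $v_r$ from $\beta$ to $1-\beta$. So this branch contributes

$$v_{r-1}\cdot\frac18\sum_{\alpha_1,\alpha_2,\beta}(1-2\beta)\,G_r\big(t_1,\dots,t_{r-1},(\alpha_1,\alpha_2,\beta,\beta)\big).$$

The other branch contributes the same expression with $(\beta,\beta,\alpha_1,\alpha_2)$. In the sum of the two, a pattern with $0,1,2,3,4$ ones has weight $\frac14,\frac18,0,-\frac18,-\frac14$, respectively. Thus the claim holds for $r-1$ with $G_{r-1}=\sum_{t_r}\mu(t_r)G_r$.

Finally, the operator for $(0,v_0)$ maps $v_0G_0$ to $G_0$. ∎

### D.2 Encoding a counting problem

Let $\varphi:\{0,1\}^\nu\to\{0,1\}$, and let $\ell\ge\nu$ be an integer. Put $R=16\ell$ and $L=\nu+R$. Let $C_\varphi=1$ exactly when both of the following hold.

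- Each of the first $\nu$ stages has $|t_r|=1$, and $\varphi(z)=1$, where $z_r=t_{r,1}\vee t_{r,2}$.
- Each of the last $R$ stages has $|t_r|\in\{1,3,4\}$, and an even number of them have $|t_r|\ge3$.

Under $\mu$, the patterns with $|t_r|=1$ and a given value of $z_r$ have mass $1/4$. The patterns with $|t|=1$ have total mass $1/2$, and those with $|t|\ge3$ have total mass $-3/4$. Lemma 6 gives

$$\pi_e=\lambda\,\#\varphi,\qquad\lambda=4^{-\nu}\,\frac{(5/4)^R+(-1/4)^R}{2}\ \ge\ 2^{2\ell-1}.\tag{8}$$

The inequality holds because $R$ is even and $(5/4)^4>2$.

### D.3 Proof of Proposition 7

**Binary models.** Take $\ell=\nu$, so that $n=5L+1=85\nu+1$. Let $\varphi$ be either identically zero or the indicator of one point. By (8), the flows in these two cases differ by at least $2^{2\nu-1}$. For large $\nu$, an estimate with error $2^{n/100}$ distinguishes them.

One evaluation of the outcome equation reveals $\varphi$ at no more than one point. If the hidden point is uniformly random, the acceptance probabilities of an algorithm with $Q$ evaluations differ by at most $Q/2^\nu$ between the two cases. Success probability $2/3$ therefore requires $Q\ge2^\nu/3$. This exceeds $2^{n/100}$ for large $\nu$.

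**Monotone three-valued models.** Keep the graph and the copies, but put

$$v_r=\mathbb I\{p_r'\ge1\}+\mathbb I\{q_r'\ge1\}.$$

Let $\widetilde Y=1$ if $e$ delivers $1$, all taps deliver values in $\{0,1\}$, and $C_\varphi=1$. Let $\widetilde Y=0$ otherwise.

This model has the same function $y(\cdot)$ as the binary model. To see this, note that $C_\varphi=1$ requires a tap equal to $1$ at every stage. In either model, outcome $1$ therefore forces $v_0=\dots=v_L=1$. Moreover, if $v_{r-1}=1$ in both models, then the copies and taps of stage $r$ agree, and $v_r=1$ in one model exactly when it does in the other. Induction on $r$ shows that the two outcomes equal $1$ for the same active sets.

Now use the outcome

$$Y=\frac{\widetilde Y+W}{8L+3},$$

where $W$ is the sum of the $4L+1$ values delivered to the sink. This outcome lies in $[0,1]$. It is monotone, because raising an input increases $W$ by at least $1$ and decreases $\widetilde Y$ by at most $1$.

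The contribution of $W$ to (1) does not depend on $\varphi$. So the flows in the two cases differ by at least $2^{2\nu-1}/(8L+3)$, and the previous argument applies. ∎

## Appendix E. Proof of Theorem 9

### E.1 Case 1

Call an edge $(i,j)$ *essential* if $i=0$ or the equation of $j$ depends on that argument. For disjunctions and conjunctions, call an edge *relevant* if it is the first edge of a path of essential edges to the outcome. For affine gates, call it relevant if the number of such paths is odd. One backward pass finds all relevant edges.

Fix $i\ge1$. For $e\in\mathsf E_i$, formula (1) uses only active sets in which all nodes after $i$ are full. For such a set, the outcome is the OR, AND or parity of the values delivered by the relevant edges of $\mathsf E_i$ and one further bit that does not depend on $E_i$. The outcome therefore depends on $E_i$ only through the number of active relevant edges.

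It follows that the relevant edges of $\mathsf E_i$ receive equal flows and the others receive zero. By conservation, *each source and mediator divides its inflow equally among its relevant outgoing edges*.

It remains to compute the ordinary Shapley values at node $0$. Only changing sources with a relevant incoming edge can receive flow. Suppose $p$ of them rise and $q$ of them fall.

- For affine gates these sources are symmetric, so each receives $\delta/(p+q)$.
- For disjunctions, either the game is constantly $1$ and all flows vanish, or it equals $0$ exactly when the active ones among these sources are the $q$ falling ones. In the latter case, each rising source receives $(p-1)!\,q!/(p+q)!$ and each falling source receives $-p!\,(q-1)!/(p+q)!$.
- Conjunctions reduce to disjunctions by complementing all variables, which negates the flows.

One forward pass completes the computation. ∎

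### E.2 Replacing an equation by a circuit

We need to implement one equation by several gates without changing any existing flow. Singal et al. (2021) prove such an invariance for the source attributions. We need it for internal edges.

To *expand* node $j$, redirect each incoming edge of $j$ to its own new copy node. These copies, together with new unchanging sources, feed a circuit that computes the equation of $j$ and has output node $j$. Only $j$ has edges leaving the circuit. We identify the redirected edges with the original ones.

**Lemma 12.** *In a deterministic model, expanding a node does not change the RSV of any original edge.*

**Proof.** Write the new outcome function as $y'(E')=\sum_Td(T)\,\mathbb I\{T\subseteq E'\}$, where

$$d(T)=\sum_{I\subseteq T}(-1)^{|T\setminus I|}y'(I).$$

If some edge of $T$ has no effect on $y'$ within the subsets of $T$, then $d(T)=0$. So a set with $d(T)\ne0$ contains no edge from $0$ to an unchanging source. Also, if it contains an edge into a node other than the outcome, it contains an edge out of that node.

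The walk on such a set never visits a new source. Once it enters the circuit, it reaches $j$. Hence $h_e(T)$ in the new graph equals $h_e(T\cap\mathsf E)$ in the original graph, for every original edge $e$.

Activating all new edges recovers the original model, so $y(E)=\sum_Td(T)\,\mathbb I\{T\cap\mathsf E\subseteq E\}$. Applying Lemma 1 to both expansions gives the result. ∎

Trees of copy nodes reduce the fan-out of a circuit to two, at a constant-factor cost in size.

### E.3 Case 2

The estimator is that of Theorem 5. It remains to prove hardness.

Some member of $\mathcal B$ is monotone and is not a disjunction. It therefore has a minimal true set with at least two elements. Fix the arguments outside this set to $0$, and fix all but two arguments inside it to $1$. The result is AND. Dually, a member that is not a conjunction yields OR.

Counting the satisfying assignments of a monotone 2-CNF $\varphi$ is #P-complete (Valiant, 1979). We may assume that each of its $\nu$ variables occurs in it. Take a chain of copies $v_0\to\dots\to v_\nu$, where $v_0$ changes from $0$ to $1$. Give every $v_r$ an edge to

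$$Y=v_\nu\wedge\varphi(v_0,\dots,v_{\nu-1}).$$

For $e=(v_\nu,Y)$, there is only one path in (1). A term vanishes unless all edges of that path are active. Each of the other $\nu$ edges into $Y$ is active with weight $1/2$. Thus $\pi_e=2^{-\nu}\#\varphi$.

By Lemma 12, we may expand $Y$ into a circuit of gates from $\mathcal B$ with fan-out two. ∎

### E.4 Case 3

Here $\mathcal B$ has a non-monotone member and a non-affine member. Fixing all but one argument of the first in a suitable way gives NOT.

Write the second as a multilinear polynomial over $\mathbb F_2$, and choose a monomial of least degree among those of degree at least two. Fix the variables outside this monomial to $0$, and fix all but two variables inside it to $1$. The result is $xx'$ plus an affine function, which is AND up to negations. So $\mathcal B$ and the constants simulate every Boolean circuit with constant overhead.

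Let $\varphi$ be a CNF of length $\ell\ge3$ on $\nu\le\ell$ variables. Take Example 2 with the function $C_\varphi$ of Appendix D.2, which has a circuit of size $O(\ell)$. Expand the outcome and every XOR node using Lemma 12.

The result is a $\mathcal B$-network with one changing source and at most two children per variable. It has $n\le c_{\mathcal B}\ell$ for a constant $c_{\mathcal B}$. By (8), its flow on $e$ is $\lambda\,\#\varphi$, where $\lambda\ge2^{2\ell-1}$ is known.

Put $c=1/c_{\mathcal B}$. Then $2^{cn}\le2^\ell<\lambda/2$. Dividing an approximation with error at most $2^{cn}$ by $\lambda$, and rounding, recovers $\#\varphi$. ∎
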